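# Compressed Gradient Tracking with Locally Bounded Compression Error: Tight Worst-Case Dependence on the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number $n$ of agents limits compressed gradient tracking when the compressor is accurate only on the unit ball, with error at most $1/K$, and its argument is scaled by a predetermined sequence $s(0)\mu^k$. The local costs are smooth, the global cost satisfies the Polyak–Łojasiewicz (P–Ł) condition, and the weights are doubly stochastic. With the other problem constants fixed, the analysis of Xu et al. requires $1-\mu=O(K/\sqrt n)$. We show that $1-\mu$ can be of order $K/\ln^2 n$ for $2\le K\le\sqrt{\ln n}$, and of order $\big((1+\ln(K/\sqrt{\ln n}))/\ln n\big)^{3/2}$ for $\sqrt{\ln n}\le K\le n$. Both orders are optimal in the worst case over this compressor class. For large even $n$, on almost every cubic graph with lazy uniform weights, a rate faster by a large constant factor leads to divergence for some compressor, whatever the step sizes.

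We also consider all linear time-invariant methods in which identical agents send $M$ scalars per iteration under a common geometric scale. If such a method converges and can never saturate on networks with spectral gap at least $0.02$, then $(1-\mu)^2=O(M\ln K/\ln n)$ for large even $n$. Within this class, $\Theta(\log n)$ bits per iteration are necessary and sufficient for a size-independent rate on scalar problems.

## I. Introduction

Gradient tracking converges linearly at a rate that depends on the network only through its spectral gap [2], [3]. A large, well-connected network is therefore as fast as a small one. It is natural to ask whether this property survives communication compression.

Xu et al. [1] studied gradient tracking with three classes of compressors. For relative errors and for globally bounded absolute errors, their convergence factors under the P–Ł condition do not involve $n$. The third class, with locally bounded absolute error, contains the one-bit quantizer and other quantizers with finitely many levels. For this class the conditions of [1, Theorem 7] force $1-\mu=O(K/\sqrt n)$.

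A polynomial loss of this kind has a long history. The quantized consensus protocol of [4] has a guaranteed rate exponent of order $K/\sqrt n$. Its scaling technique was carried over to gradient tracking in [5], [6] and to primal–dual methods in [7]. The recent analysis in [8] covers more general local compressors, and its range estimate still carries a factor $n$. The loss arises when the signal of a single agent is bounded by the energy of the whole network.

Other work relaxes the restriction on messages. Linear convergence is preserved with sufficiently many bits in [9], and variable-length codes give a size-independent *average* number of bits in [10]. The lower bounds in [11] count total bits and give no per-agent cost that grows with $n$. To our knowledge, it was not known whether a fixed compressor range must cost anything as $n$ grows with the spectral gap fixed.

We prove three results.

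- **An improved guarantee (Theorem 1).** We analyze Algorithm 3 of [1], unchanged, on directed graphs with doubly stochastic weights. With one bit per coordinate, the loss $\sqrt n$ falls to $\ln^2 n$. With $n^a$ levels, for any fixed $a>0$, it disappears.
- **A matching example (Theorem 2).** For large even $n$ and every $2\le K\le n$, this guarantee is optimal up to a constant factor over the compressor class. The example has an undirected graph of degree three and identical quadratic costs.
- **A limit for other linear methods (Theorem 3).** A linear time-invariant method with identical agents and a common geometric scale needs $\Omega(\log n)$ bits per iteration to exclude saturation at a size-independent rate. This covers the primal–dual methods of [7], [8] with geometric scaling, together with any linear momentum, prediction or error feedback.

Two earlier lines of work supply ideas used here.

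(i) Maximum-norm gains of averaging under static rounding were studied in [12], [13], and small-gain arguments for gradient tracking appear in [2]. We run a small-gain argument on increments, in an $\ell_q$ norm over the agents with $q$ adapted to $K$.

(ii) Disturbances grow along vehicle strings, and Bode-type integrals show that linear control cannot prevent this [14], [15]. We find such a string of length $\Theta(\log n)$ inside an expander. The construction uses spherical functions on trees [16] as approximate eigenvectors in the sense of [17].

Section II sets up the problem. Section III treats gradient tracking and Section IV treats general linear methods. Section V lists examples and Section VI concludes. The main proofs are in the Appendix.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_p$ is the $p$-norm or its induced matrix norm. Put $J=\frac1n\mathbf 1\mathbf 1^T$ and $\Pi=I-J$. An $n\times n$ matrix acts blockwise on a stacked vector $X=\mathrm{col}(X_1,\dots,X_n)$, whose average is $\bar X$. We write $\Delta X(k)=X(k+1)-X(k)$ and $\ln^+=\max\{\ln,0\}$. The symbol $\lesssim$ denotes inequality up to a constant factor.

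## II. Problem Formulation

Agent $i\in\{1,\dots,n\}$ holds a cost $F_i:\mathbb R^d\to\mathbb R$. The agents minimize $F=\frac1n\sum_iF_i$, whose minimum $F^\star$ is attained. The following assumptions are those of [1, Theorem 7].

**Assumption 1.** The weight matrix $W$ of the communication graph is nonnegative and doubly stochastic, has a positive diagonal, and satisfies $\|W-J\|\le\sigma<1$. We set $\mathcal L=I-W$.

**Assumption 2.** Every $\nabla F_i$ is $L_f$-Lipschitz.

**Assumption 3.** For some $\nu\in(0,L_f]$ and all $X$, $\frac12\|\nabla F(X)\|^2\ge\nu(F(X)-F^\star)$. We set $\kappa=L_f/\nu$.

**Assumption 4.** For some $p\in[1,\infty]$ and $K>1$, the compressor satisfies $\|\mathcal C(X)-X\|_p\le 1/K$ whenever $\|X\|_p\le1$.

The parameter of [1] is $\varphi=1-1/K$. For $p=\infty$, a uniform quantizer with $K$ levels per coordinate satisfies Assumption 4, and fewer levels cannot. Thus $\log_2K$ measures bits per coordinate.

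Put $\hat d=\max\{1,d^{1/p-1/2}\}$, $\tilde d=\max\{1,d^{1/2-1/p}\}$ and $D=\hat d\tilde d$. Then $\|X\|_p\le\hat d\|X\|$ and $\|X\|\le\tilde d\|X\|_p$. We measure progress by
$$\mathcal E(k)=\frac1n\sum_{i=1}^n\|X_i(k)-\bar X(k)\|^2+F(\bar X(k))-F^\star .$$

## III. Compressed Gradient Tracking: Locally Bounded Absolute Compression Error

We state Algorithm 3 of [1] in the compact form analyzed in that paper's appendix.

> **Algorithm 1** (from [1]).
>
> *Initialization.* Choose $\gamma,\eta,s(0)>0$ and $\mu\in(0,1)$. Set $s(k)=s(0)\mu^k$, $Y_i(0)=\nabla F_i(X_i(0))$ and $\hat X_i(-1)=\hat Y_i(-1)=0$.
>
> *Communication.* Agent $i$ broadcasts the two compressor outputs in
> $$\hat X_i(k)=\hat X_i(k-1)+s(k)\,\mathcal C\Big(\tfrac{X_i(k)-\hat X_i(k-1)}{s(k)}\Big),\qquad \hat Y_i(k)=\hat Y_i(k-1)+s(k)\,\mathcal C\Big(\tfrac{Y_i(k)-\hat Y_i(k-1)}{s(k)}\Big).$$
>
> *Update rule.* With $g_i(k)=\nabla F_i(X_i(k))$,
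> $$X(k+1)=X(k)-\gamma\mathcal L\hat X(k)-\eta Y(k),\qquad Y(k+1)=Y(k)-\gamma\mathcal L\hat Y(k)+\Delta g(k).$$

Let $e=\hat X-X$, $f=\hat Y-Y$ and $P=I-\gamma\mathcal L$. Then
$$X(k+1)=PX(k)-\gamma\mathcal Le(k)-\eta Y(k),\qquad Y(k+1)=PY(k)-\gamma\mathcal Lf(k)+\Delta g(k).\tag{1}$$
The arguments of $\mathcal C$ at time $k+1$ are
$$\frac{\Delta X_i(k)-e_i(k)}{s(k+1)}\qquad\text{and}\qquad\frac{\Delta Y_i(k)-f_i(k)}{s(k+1)}.\tag{2}$$

Any error sequence defines a trajectory through (1). We call the sequence *admissible* if $\|e_i(k)\|_p,\|f_i(k)\|_p\le s(k)/K$ for all $i,k$. We call the algorithm *saturation-free* on an instance if every admissible sequence keeps all arguments of $\mathcal C$, including those at time $0$, in the unit ball. In that case, by induction on $k$, every compressor satisfying Assumption 4 produces admissible errors.

### A. Compressed Gradient Tracking: Achievable Rate

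The following result has a free parameter $q$. Increasing $q$ lengthens the effective mixing time $\tau$, but it lowers the price $n^{1/q}$ of controlling every single agent.

**Theorem 1.** *Suppose that Assumptions 1–4 hold. There are $c_0,C_0>0$, depending only on $L_f$, with the following property. Let $q\in[2,\infty)$ and $\tau=q/(1-\sigma)$. Let $R>0$ bound all $\|X_i(0)\|$, all $\|Y_i(0)\|$, and $(F(\bar X(0))-F^\star)^{1/2}$. Run Algorithm 1 with*
$$\gamma\le c_0\min\Big\{1,\frac{K-1}{Dn^{1/q}\sqrt\tau}\Big\},\qquad \eta\le\frac{c_0\gamma}{\sqrt\kappa\,\tau^{3/2}},\qquad \mu\ge1-\frac{\eta\nu}4,\qquad s(0)=\hat dKR.\tag{3}$$
*Then the algorithm is saturation-free, and $\mathcal E(k)\le C_0\kappa\tau^2D^2R^2\mu^{2k}$ for all $k$.*

*Proof.* See Appendix B.

**Remark 1.** Like [1, Theorem 7], this tuning uses the P–Ł constant. The choice $q=2$ reproduces the factor $\sqrt n$. For $K=2$ and $n\ge8$, take $q=\ln n$ and equality in (3). For fixed $L_f$, this gives
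$$\frac1{1-\mu}=O\Big(\frac{D\,\kappa^{3/2}\ln^2n}{(1-\sigma)^2}\Big).$$

### B. Compressed Gradient Tracking: Matching Lower Bound

For $2\le K\le n$, define
$$\ell=\ln n,\qquad \Lambda=1+\ln^+\frac K{\sqrt\ell},\qquad \Phi(n,K)=\min\Big\{1,\frac K{\sqrt\ell}\Big\}\Big(\frac\Lambda\ell\Big)^{3/2}.$$

Give an undirected cubic graph the weights $w_{ii}=1/2$, and $w_{ij}=1/6$ on edges. We call it a *tree-like expander* if $\|W-J\|\le0.98$ and the ball of radius $m=\lfloor\frac15\log_2n\rfloor$ around some agent $o$ induces a tree. Almost every cubic graph has these properties (Lemma 2).

**Theorem 2.** *There are absolute constants $C_1,n_0$ with the following property. Let the network be a tree-like expander with $n\ge n_0$ agents, let $2\le K\le n$, and let $d,p$ be arbitrary. With $\iota$ the first unit vector, put*
$$F_i(X)=\tfrac12\|X+\iota\|^2,\qquad X_i(0)=\tfrac in\,\iota .$$
*If $1-\mu>C_1\Phi(n,K)$, then for every choice of $\gamma,\eta,s(0)>0$:*

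*(i) Algorithm 1 is not saturation-free;*

*(ii) some deterministic compressor satisfying Assumption 4, the same for all agents and all times, makes $\mathcal E(k)$ unbounded.*

*Proof.* See Appendix C.

To combine the two theorems, fix $d$, $p$, $L_f\ge1$, $\nu\le1$ and $\sigma\in[0.98,1)$. Call $\mu$ *attainable* if every $n$-agent instance with these constants admits $\gamma,\eta,s(0)$ such that $\mathcal E(k)=O(\mu^{2k})$ for every compressor satisfying Assumption 4. Let $\mu^\star(n,K)$ be the infimum of the attainable values.

**Corollary 1.** *For all large even $n$, uniformly in $2\le K\le n$,*
$$1-\mu^\star(n,K)=\Theta\big(\Phi(n,K)\big).$$

*Proof.* Theorem 2(ii) and Lemma 2 give $1-\mu^\star\le C_1\Phi$. Conversely, $1\le\Lambda\le\ell$ for large $n$, so we may take $q=2\ell/\Lambda$ in Theorem 1. Then $n^{1/q}=e^{\Lambda/2}$ and
$$\frac{K-1}{n^{1/q}\sqrt q}\ge\frac{Ke^{-\Lambda/2}}{2\sqrt{2\ell}}\gtrsim\min\Big\{1,\frac K{\sqrt\ell}\Big\}.$$
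Equality in (3) now gives $1-\mu\gtrsim\Phi$. ∎

**Remark 2.** The mechanism is as follows. In the tree, each agent other than $o$ has two neighbors farther from $o$ and only one that is nearer. Errors that are constant on each sphere therefore travel toward $o$ as along a directed string of length $m$, and the tracking loop amplifies them on the way. The spectral gap does not prevent this, because the spheres shrink geometrically and the amplified signal carries little energy.

**Remark 3.** The compressor in Theorem 2(ii) depends on the tuning, and it uses the freedom that Assumption 4 leaves outside the unit ball. Part (i) also applies to a standard device. For $d=1$, a uniform quantizer with step $2/K$ and independent subtractive dither has independent errors, uniform on $[-1/K,1/K]$, as long as it does not saturate [18]. Saturation at a given time is an open condition on finitely many errors. Hence this quantizer saturates with positive probability whenever the algorithm is not saturation-free.

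## IV. Linear Distributed Methods: Locally Bounded Absolute Compression Error

We now show that a different linear method cannot remove the dependence on $n$. Let $d=1$. Each agent has a state $\xi_i$ of any finite dimension, with $\xi_i(0)=0$, and runs
$$\begin{aligned}X_i&=H\xi_i,\qquad u_i=G_0\xi_i+G_1\nabla F_i(X_i)\in\mathbb R^M,\qquad Q_i=u_i+e_i,\\ \xi_i(k+1)&=A\xi_i+B_0Q_i+B_1(\mathcal LQ)_i+B_2\nabla F_i(X_i).\end{aligned}\tag{4}$$
Unmarked quantities are taken at time $k$. The message $Q_i=s(k)\mathcal C(u_i/s(k))$ is compressed entrywise, with $s(k)=s(0)\mu^k$ and $\mu\in(0,1)$. The matrices are common to all agents. They may depend on $n$, $K$ and $\mu$, but not on the instance.

As before, errors are admissible if $\|e_i(k)\|_\infty\le s(k)/K$. The method is saturation-free if admissible errors always give $\|u_i(k)\|_\infty\le s(k)$.

When started at $X_i(0)=0$, Algorithm 1 has the form (4) with $M=2$. The primal–dual methods [7, Algorithm 3] and [8, Algorithm 1], with Laplacian $\mathcal L$ and geometric scaling, have this form with $M=1$.

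**Theorem 3.** *There are absolute constants $C_2,n_0$ with the following property. Let $n\ge n_0$ be even and $K\ge2$. Consider all instances in which*

- *$W$ is symmetric and satisfies Assumption 1 with $\sigma=0.98$;*
- *each $F_i$ is either $0$ or $\frac12(x-1)^2$, and at least half are nonzero.*

*Suppose that on each such instance the method (4) is saturation-free for some $s(0)$, and that $X_i(k)\to1$ for all $i$ when the errors are zero. Then*
$$(1-\mu)^2\le C_2\,\frac{M\ln K}{\ln n}.$$

*Proof.* See Appendix D.

**Remark 4.** These instances satisfy Assumptions 2 and 3 with $L_f=1$ and $\nu=1/2$. A size-independent factor $\mu$ therefore requires $M\log_2K=\Omega(\log n)$ bits per iteration. Theorem 1 attains such a factor with $O(\log n)$ bits. For fixed $M$ and $K$, we do not claim that the exponent in Theorem 3 is sharp.

## V. Examples

The table evaluates the bounds for large even $n$, with the constants fixed as in Corollary 1. Its entries are orders of $1/(1-\mu)$, the number of iterations needed to reduce the guaranteed error by a constant factor.

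| Resolution $K$ | Conditions of [1, Theorem 7] | Optimal for Algorithm 1 |
|---|---|---|
| $2$ (one bit) | $\Omega(\sqrt n)$ | $\Theta(\ln^2n)$ |
| $\sqrt{\ln n}$ | $\Omega(\sqrt{n/\ln n})$ | $\Theta(\ln^{3/2}n)$ |
| $\ln n$ | $\Omega(\sqrt n/\ln n)$ | $\Theta\big((\ln n/\ln\ln n)^{3/2}\big)$ |
| $n^a$, fixed $0<a<\frac12$ | $\Omega(n^{1/2-a})$ | $\Theta(1)$ |

The middle column follows from two conditions in [1], namely $\gamma^2n(1-\varphi)^2=O(1)$ and $\mu^2\ge1-\gamma/2$.

## VI. Conclusions

The dependence on $n$ in [1, Theorem 7] can be improved exponentially, to $\Phi(n,K)$, and no further over its compressor class. Some dependence on $n$ is unavoidable for every saturation-free method of the form (4) with a fixed number of bits.

The lower bounds are asymptotic and worst-case over compression errors. They do not show that a particular deterministic quantizer fails, and they do not cover adaptive scales or variable-length codes. The best rate within the class (4) for a fixed number of bits remains open.

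## Appendix

### A. Useful Lemmas

For stacked vectors let $|Z|_q=(\frac1n\sum_i\|Z_i\|^q)^{1/q}$, and use the same symbol for the induced operator norm. The first lemma combines two classical estimates for lazy Markov chains.

**Lemma 1.** *Under Assumption 1, let $0<\gamma\le1/2$, $q\ge2$ and $\tau=q/(1-\sigma)$. For $j=0,1,2$ and $t\ge0$, with an absolute constant,*
$$|\Pi\mathcal L^jP^t|_q\lesssim(1+\gamma t)^{-j/2}e^{-\gamma t/\tau}.$$

*Proof.* It suffices to treat $d=1$, since $\|x\|^q$ is a constant multiple of $\mathbb E|\langle x,G\rangle|^q$ for a standard Gaussian vector $G$.

We have $\|\Pi P^t\|\le e^{-\gamma(1-\sigma)t}$ and $\|\Pi P^t\|_\infty\le2$. Riesz–Thorin interpolation gives $|\Pi P^t|_q\le2e^{-2\gamma t/\tau}$.

Next, $P^t=\sum_l\pi_lW^l$, where $\pi$ is the binomial law with parameters $(t,\gamma)$. Since $|W|_q\le1$ and $\pi$ is unimodal,
$$|\mathcal LP^t|_q\le\sum_l|\pi_l-\pi_{l-1}|=2\max_l\pi_l\le\frac1\pi\int_{-\pi}^{\pi}|1-\gamma+\gamma e^{\mathrm iu}|^t\,du\le\frac1\pi\int_{-\pi}^\pi e^{-\gamma tu^2/\pi^2}du .$$
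The last expression is $\lesssim(1+\gamma t)^{-1/2}$.

Write $t=t_0+2t_1$ with $t_1=\lfloor t/4\rfloor$. All the matrices commute and $|P|_q\le1$. Applying the first estimate to $\Pi P^{t_0}$ and the second to $j$ factors $\mathcal LP^{t_1}$ proves the claim. ∎

**Lemma 2.** *As $n\to\infty$ through even integers, a uniformly random cubic graph is a tree-like expander with probability tending to one.*

*Proof.* Friedman's theorem [19] states that, for each $\delta>0$, the second adjacency eigenvalue is at most $2\sqrt2+\delta$ with probability tending to one. Since $W$ is positive semidefinite, a small $\delta$ gives $\|W-J\|\le\frac12+\frac{2\sqrt2+\delta}6\le0.98$.

In the configuration model, exploring to depth $m+1$ from a fixed vertex pairs $O(n^{1/5})$ half-edges. A cycle is therefore found with probability $O(n^{-3/5})$. The model is simple with probability tending to $e^{-2}$, and it is uniform conditional on being simple [20]. ∎

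For $\lambda\in\mathbb C$, let $r=r(\lambda)$ and $r'$ be the roots of
$$2r^2-(3-6\lambda)r+1=0,\qquad |r|\ge|r'|.\tag{5}$$
Then $rr'=1/2$, and $|r|=|r'|$ exactly when $\lambda$ lies in
$$\Sigma=\big[\tfrac12-\tfrac{\sqrt2}3,\ \tfrac12+\tfrac{\sqrt2}3\big]\subset[0.02,1].$$
Near $\lambda=0$ we have $\ln r=-6\lambda+O(|\lambda|^2)$.

**Lemma 3.** *On a tree-like expander with $m\ge12$, there are vectors $v\in\mathbb C^n$ with $v_o=1$, supported within distance $m-1$ of $o$, as follows.*

*(a) If $|r|\le1$, one can have $\|(\mathcal L-\lambda)v\|_\infty\le2|r|^{(m-1)/2}$.*

*(b) If $|\lambda|$ is below an absolute constant, one can have $(\mathcal Lv)_o=\lambda$ and*
$$\|(\mathcal L-\lambda)^lv\|_\infty\lesssim m^{-l}\max_{m/3\le j\le m}|r|^j,\qquad l=1,2.$$

*Proof.* Consider vectors that depend only on the distance $j$ from $o$. For them,
$$(\mathcal Lv)(0)=\tfrac12\big(v(0)-v(1)\big),\qquad (\mathcal Lv)(j)=\tfrac16\big(3v(j)-2v(j+1)-v(j-1)\big)\quad(1\le j<m).$$
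The solution of $\mathcal Lh=\lambda h$ with $h(0)=1$ is
$$h(j)=r^j+\frac{2r'-r}3\sum_{l=0}^{j-1}r^{j-1-l}(r')^l .$$

(a) We have $|h(j)|\le|r|^j\big(1+\sum_{l<j}|r'/r|^l\big)$. If $|r|\ge0.8$, the bracket is at most $6$. Otherwise it is at most $j+1\le6|r|^{-j/2}$. In both cases $|h(j)|\le6|r|^{j/2}$.

Let $v=h$ for $j<m$ and $v=0$ elsewhere. Then $(\mathcal L-\lambda)v$ equals $h(m)/3$ at distance $m-1$, equals $-h(m-1)/6$ at distance $m$, and vanishes elsewhere.

(b) For small $|\lambda|$ the roots are near $1$ and $1/2$, so $h$ is a combination of $r^j$ and $(r')^j$ with bounded coefficients. Fix a smooth function $\chi_0$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[\frac34,\infty)$. Put $\chi(j)=\chi_0(j/m)$ and $v=\chi h$.

For $\rho\in\{r,r'\}$ and $j\ge1$, the operator $\mathcal L-\lambda$ maps $\chi(j)\rho^j$ to $(D_\rho\chi)(j)\rho^j$, where
$$(D_\rho\chi)(j)=-\frac\rho3\big(\chi(j+1)-\chi(j)\big)+\frac1{6\rho}\big(\chi(j)-\chi(j-1)\big).$$
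For $l=1,2$, the sequence $D_\rho^l\chi$ is a bounded combination of $l$-th differences of $\chi$. It is thus $O(m^{-l})$ and supported in $[m/3,m-1]$. Near $o$ we have $v=h$, so the residuals vanish there. ∎

When the costs are quadratic, the trajectory is affine in the errors. We call the difference from the zero-error trajectory the *response*.

**Lemma 4.** *Let $d=1$ and let the costs be quadratic or zero. Suppose that Algorithm 1, or a method (4), is saturation-free. Then for every admissible error sequence, the response of each unscaled compressor argument at time $k$ has modulus at most $s(k)$.*

*Proof.* The negative of an admissible sequence is admissible. If $u$ is the zero-error argument and $\delta$ is the response, then $|u+\delta|\le s(k)$ and $|u-\delta|\le s(k)$. ∎

### B. Proof of Theorem 1

Here $\lesssim$ hides constants that depend only on $L_f$. Take $c_0\le\min\{1/2,1/L_f\}$, to be reduced later, and put $\theta=\eta/\gamma$ and $\varepsilon=\tilde d/K$.

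Fix an admissible error sequence, extended by zero to negative times, and a horizon $T$. Define
$$[Z]=\max_{0\le k\le T}\frac{|Z(k)|_q}{s(k)}.$$
Then $[e],[f]\le\varepsilon$, and $R\le\varepsilon s(0)$.

By (3), $1-\mu\le\gamma/(4\tau)$, so $\mu^{-t}\le e^{\gamma t/(2\tau)}$. Lemma 1 gives
$$a_j(t):=\mu^{-t-1}|\Pi\mathcal L^jP^t|_q\lesssim(1+\gamma t)^{-j/2}e^{-\gamma t/(2\tau)}.$$
Comparison with integrals yields, for every $N\ge0$,
$$\begin{gathered}\gamma\sum_{t\ge0}a_0(t)\lesssim\tau,\qquad\gamma\sum_{t\ge0}a_1(t)\lesssim\sqrt\tau,\\ \gamma\sum_{t<N}a_1(t)\lesssim\sqrt{1+\gamma N},\qquad\gamma\sum_{t\ge N}a_2(t)\lesssim\Big(\frac\tau{1+\gamma N}\Big)^{1/4}.\end{gathered}\tag{6}$$
The last bound uses $(1+\gamma t)^{-1}\le(1+\gamma N)^{-1/4}(1+\gamma t)^{-3/4}$ for $t\ge N$. Note also that $\Pi\mathcal L=\mathcal L$.

**(i) Separating the recent errors.** For $N\in\{0,1,\dots,\infty\}$, put
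$$U_N(k)=-\gamma\sum_{t<N}\mathcal LP^te(k-1-t),\qquad Z=X-U_\infty,\qquad\alpha=\varepsilon+\frac{[\Delta Z]}\gamma .$$
By (1), $Z(k+1)=PZ(k)-\eta Y(k)$ and $Z(0)=X(0)$. For finite $N$,
$$\Delta(U_\infty-U_N)(k)=-\gamma\mathcal LP^Ne(k-N)+\gamma^2\sum_{t\ge N}\mathcal L^2P^te(k-1-t).$$
Hence (6) gives $[U_\infty]\lesssim\alpha\sqrt\tau$ and
$$[U_N]\lesssim\alpha\sqrt{1+\gamma N},\qquad[\Delta(X-U_N)]\lesssim\gamma\alpha\Big(1+\Big(\frac\tau{1+\gamma N}\Big)^{1/4}\Big).\tag{7}$$
Taking $N=0$ and using Assumption 2,
$$[\Delta X]+[\Delta g]\lesssim\gamma\alpha\tau^{1/4}.\tag{8}$$

**(ii) Increments of the tracking variable.** From (1),
$$Y(k)=P^kY(0)+\sum_{t<k}P^t(\Delta g-\gamma\mathcal Lf)(k-1-t).\tag{9}$$
Fix $k\le T$. We bound $\sum_{t<k}\mathcal LP^t\Delta g(k-1-t)$ on the blocks
$$I_b=\{0\le t<k:\ b\le1+\gamma t<2b\},\qquad b=1,2,4,\dots$$
Let $I_b=\{N,\dots,N'\}$ be nonempty. It has at most $2b/\gamma$ elements. Split $g=g'+g''$, where $g'_i=\nabla F_i(X_i-U_{N,i})$. By (7) and Assumption 2,
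$$[\Delta g']\lesssim\gamma\alpha\big(1+(\tau/b)^{1/4}\big),\qquad[g'']\lesssim\alpha\sqrt b .$$

The contribution of $g'$ to the block has norm at most
$$\sum_{t\in I_b}a_1(t)\,[\Delta g']\,s(k)\lesssim\alpha\big(\sqrt b+(\tau b)^{1/4}\big)e^{-b/(2\tau)}s(k).$$
By summation by parts, the contribution of $g''$ equals
$$\mathcal LP^Ng''(k-N)-\mathcal LP^{N'}g''(k-1-N')-\gamma\sum_{t=N}^{N'-1}\mathcal L^2P^tg''(k-1-t).$$
Its norm is $\lesssim\alpha\sqrt b\,e^{-b/(2\tau)}s(k)$.

For $\beta\in\{1/4,1/2\}$, the dyadic sum $\sum_bb^\beta e^{-b/(2\tau)}$ is $\lesssim\tau^\beta$. All blocks together therefore contribute $\lesssim\alpha\sqrt\tau\,s(k)$. Applying $\mathcal L$ to (9) and using (6) for the other terms gives $[\mathcal LY]\lesssim\alpha\sqrt\tau$. Since $\Delta Y=-\gamma\mathcal L(Y+f)+\Delta g$,
$$[\Delta Y]\lesssim\gamma\alpha\sqrt\tau.\tag{10}$$

**(iii) Consensus and optimality errors.** By (6), (8) and (9), $[\Pi Y]\lesssim\alpha\tau^{5/4}$. The recursion for $Z$ then gives $[\Pi Z]\lesssim\varepsilon+\theta\tau[\Pi Y]$. Since $\theta\le\tau^{-3/2}$ and $\Pi X=U_\infty+\Pi Z$,
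$$[\Pi X]\lesssim\alpha\tau.\tag{11}$$

Averaging (1) gives $\Delta\bar X=-\eta\bar Y$ and $\bar Y=\bar g$. Thus $\|\bar Y-\nabla F(\bar X)\|\le L_f|\Pi X|_q$. Let $V(k)=F(\bar X(k))-F^\star$. Since $\eta\le1/L_f$, smoothness and Assumption 3 give
$$\begin{aligned}V(k+1)&\le V(k)-\frac\eta2\|\nabla F(\bar X(k))\|^2+\frac\eta2\|\bar Y(k)-\nabla F(\bar X(k))\|^2\\&\le(1-\eta\nu)V(k)+\frac{\eta L_f^2}2|\Pi X(k)|_q^2 .\end{aligned}$$
Since $\mu^2\ge1-\eta\nu/2$, induction shows that for $k\le T$,
$$V(k)\le\max\Big\{\varepsilon^2,\frac{L_f^2}\nu[\Pi X]^2\Big\}s(k)^2\lesssim\kappa\tau^2\alpha^2s(k)^2.\tag{12}$$
Together with $\|\nabla F(\bar X)\|^2\le2L_fV$, this gives $[JY]\lesssim\sqrt\kappa\,\tau\alpha$.

**(iv) Closing the loop.** We have $J\Delta Z=-\eta JY$ and
$$\Pi\Delta Z(k)=\Pi P^k\Delta Z(0)-\eta\sum_{t<k}\Pi P^t\Delta Y(k-1-t).$$
Here $\Delta Z(0)=-\gamma\mathcal LX(0)-\eta Y(0)$ has norm at most $3\gamma\varepsilon s(0)$. By (6), (10) and (3),
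$$\alpha\lesssim\varepsilon+\theta\tau^{3/2}\alpha+\theta\sqrt\kappa\,\tau\alpha\le\varepsilon+2c_0\alpha .$$
The hidden constant depends on neither $c_0$ nor $T$, and $\alpha$ is finite. For small $c_0$ we obtain $\alpha\lesssim\varepsilon$, uniformly in $T$.

**(v) Absence of saturation.** At time $0$ the arguments of $\mathcal C$ have $p$-norm at most $\hat dR/s(0)\le1$.

Recall that $\varphi=1-1/K$ and $\max_i\|Z_i\|\le n^{1/q}|Z|_q$. By (8), (10) and (3), both numerators in (2) have $p$-norm at most
$$\Big(C\hat dn^{1/q}\gamma\sqrt\tau\,\varepsilon+\frac1K\Big)s(k)\le(Cc_0\varphi+1-\varphi)s(k),$$
where $C$ depends only on $L_f$. Also $1-\mu\le\gamma\le c_0\min\{1,K-1\}\le2c_0\varphi$. If $(C+2)c_0\le1$, the numerators are at most $\mu s(k)=s(k+1)$. So the algorithm is saturation-free.

Finally, $|\Pi X|_2\le|\Pi X|_q$ and $\varepsilon s(0)=DR$. The bound on $\mathcal E(k)$ follows from (11) and (12). ∎

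### C. Proof of Theorem 2

All errors will be multiples of $\iota$, so we may take $d=1$. Constants in this appendix are absolute, and $m=\Theta(\ell)$. For part (i), we assume that the algorithm is saturation-free and prove $1-\mu\lesssim\Phi$.

Put $\theta=\eta/\gamma$ and $\partial=\Delta/\gamma$. The response $(x,y)$ of $(X,Y)$ to errors with $f=0$ solves
$$\partial x=-\mathcal L(x+e)-\theta y,\qquad\partial y=-\mathcal Ly+\partial x,\qquad x(0)=y(0)=0 .$$
Direct substitution shows that every sequence $\psi$ with $\psi(0)=\psi(1)=0$ gives a solution
$$e=\big((\partial+\mathcal L)^2+\theta\partial\big)\psi,\qquad x=-\mathcal L(\partial+\mathcal L)\psi,\qquad y=-\mathcal L\partial\psi.\tag{13}$$
We use $\psi(k)=z^kv$ for $k\ge2$, where $z=1+\gamma w$. Then, for $k\ge2$,
$$e(k)=z^k\big((w+\mathcal L)^2+\theta w\big)v,\qquad\Delta y(k)=-\gamma w^2z^k\mathcal Lv.\tag{14}$$
By (2), $\Delta y(k)$ is the response of the unscaled $Y$-argument at time $k+1$.

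**(i) Spectral restrictions.** With zero errors, $\Delta\bar X(k)=-\eta(1-\eta)^k(\bar X(0)+1)$. By (2) this must be $O(\mu^k)$, so $|1-\eta|\le\mu$.

The spectrum of $\mathcal L$ lies in $[0,1]$ and its trace is $n/2$. So $\mathcal L$ has a real eigenvector $v$ with eigenvalue $\lambda\in[1/2,1]$. Let $w$ be either root of $(w+\lambda)^2+\theta w=0$. Both roots are real and nonzero.

The error (13) then vanishes for $k\ge2$, so a small multiple of it is admissible. Lemma 4 and (14) give $|1+\gamma w|\le\mu$, and hence $1-\mu\le\gamma|w|\le2$. The roots have product $\lambda^2$ and sum $-(2\lambda+\theta)$. Thus one has modulus at least $1/2$, and one has modulus at most $2/\theta$. Altogether,
$$1-\mu\le\eta,\qquad\gamma\le4,\qquad1-\mu\le2\gamma/\theta.\tag{15}$$

**(ii) A wave traveling toward $o$.** For $\omega>0$ put
$$w=\mathrm i\omega,\qquad b=\sqrt{\theta\omega/2},\qquad\beta=b(1-\mathrm i),\qquad\lambda=\beta-\mathrm i\omega .$$
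Then $\beta^2=-\theta w$ and $|\lambda|\ge\omega$, and
$$(w+\mathcal L)^2+\theta w=(\mathcal L-\lambda)^2+2\beta(\mathcal L-\lambda).$$
There are absolute constants $a_0,C>0$ such that, whenever $b,\omega\le a_0$, Lemma 3(b) applies and
$$\ln|r(\lambda)|\le-5b+C\omega^2.\tag{16}$$

Take $v$ from Lemma 3(b). Then $\|e(k)\|_\infty\le|z|^k\vartheta$ for $k\ge2$, where $\vartheta>0$ is a constant multiple of $m^{-2}(1+bm)\max_{m/3\le j\le m}|r|^j$. Since $|z|>1$, for large $T$ we have $\|e(k)\|_\infty\le|z|^T\vartheta$ for all $0\le k\le T$.

Multiply $\psi$ by a complex number of modulus $s(T)/(K|z|^T\vartheta)$, chosen so that $\Delta y_o(T)$ is real. Take real parts, and set the errors to zero after time $T$. The resulting sequence is admissible because $s$ decreases. By (14), its response satisfies
$$|\Delta y_o(T)|=\frac{\gamma\omega^2|\lambda|\,s(T)}{K\vartheta}.$$
Lemma 4 therefore gives
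$$\gamma\omega^3\lesssim\frac K{m^2}(1+bm)\max_{m/3\le j\le m}|r|^j\qquad\text{whenever }b,\omega\le a_0.\tag{17}$$

**(iii) Choosing the frequency.** Fix $a>0$ so small that $a\le a_0$, $\sqrt{a/2}\le a_0$ and $Ca^2\le\sqrt{2a}$.

*Case 1: $\theta\le m^{-3/2}$.* Take $\omega=m^{-1/2}$, so that $b\le1/m$. For large $n$ both are at most $a_0$, and (16) bounds the maximum in (17) by $e^C$. Thus $\gamma\lesssim K/\sqrt m$. By (15),
$$1-\mu\le\gamma\theta\lesssim\min\{1,K/\sqrt m\}\,m^{-3/2}\lesssim\Phi .$$

*Case 2: $m^{-3/2}<\theta\le1$.* Take $\omega=a\theta^{1/3}$, so that $b=\sqrt{a/2}\,\theta^{2/3}$. By (16), $\ln|r|\le-3b$. Since $\gamma\omega^3=a^3\eta$, (17) gives
$$\eta\lesssim Km^{-2}(1+bm)e^{-bm}\lesssim K\ell^{-2}e^{-bm/2}.$$
There are three possibilities.

- If $K\le\sqrt\ell$, then $\eta\lesssim K\ell^{-2}=\Phi$.
- If $K>\sqrt\ell$ and $bm\ge2\Lambda$, then $\eta\lesssim K\ell^{-2}e^{-\Lambda}\le\ell^{-3/2}\le\Phi$.
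- If $K>\sqrt\ell$ and $bm<2\Lambda$, then $\eta\le4\theta\lesssim b^{3/2}\lesssim(\Lambda/\ell)^{3/2}=\Phi$.

In each of them, $1-\mu\le\eta\lesssim\Phi$.

*Case 3: $\theta>1$.* Take $\omega=a/\theta$, so that $b=\sqrt{a/2}$ is an absolute constant. Again $\ln|r|\le-3b$. By (15) and (17),
$$(1-\mu)^3\lesssim\gamma\theta^{-3}\lesssim Ke^{-bm}.$$
If $K\le e^{bm/2}$, then $1-\mu\lesssim e^{-bm/6}\lesssim\ell^{-2}\le\Phi$. Otherwise $\Lambda\gtrsim\ell$ for large $n$, so $\Phi\gtrsim1>1-\mu$.

This proves part (i) of the theorem.

**(iv) A single compressor that causes divergence.** Suppose the algorithm is not saturation-free. Then some admissible sequence puts an argument of $\mathcal C$ outside $[-1,1]$ at some time $T$. Mark the corresponding agent and variable, $X$ or $Y$.

Given the past, the $2n$ numerators in (2) are affine in $(e(k),f(k))$, with linear part
$$-\begin{pmatrix}I+\gamma\mathcal L&0\\ \gamma\mathcal L&I+\gamma\mathcal L\end{pmatrix}.$$
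This matrix is invertible. Hence the errors at times $0,\dots,T-1$ determine the arguments at times $1,\dots,T$ through an affine bijection. The $2n$ arguments at time $0$ are distinct by the choice of $X_i(0)$. After a small admissible perturbation of the errors, all arguments up to time $T$ are distinct, and the marked argument at time $T$ is still out of range.

Continue inductively for $k\ge T$. The marked error enters the next marked numerator with coefficient $-(1+\gamma/2)$, and it enters the next marked state with coefficient $-\gamma/2$. So the errors at time $k$ that satisfy the following conditions form a nonempty open set:

- every unmarked error has modulus less than $s(k)/K$;
- the next marked argument lies outside $[-1,1]$;
- the next marked state exceeds $k$ in modulus.

Choose a point of this set for which the new arguments differ from each other and from all earlier ones. This excludes only finitely many hyperplanes.

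If an argument $u$ occurs at time $k$ with error $\delta$, define $\mathcal C(u)=u+\delta/s(k)$. Define $\mathcal C(u)=u$ at all other points. This map is well defined, satisfies Assumption 4, and generates the trajectory just constructed.

The marked state is unbounded. If it is a $Y$-variable, then $e$ is bounded, and the first equation of (1) shows that $X$ is unbounded too. Since $F$ is coercive, $\mathcal E(k)$ is unbounded in both cases. ∎

### D. Proof of Theorem 3

We may assume $M\le m$, since the claim is otherwise trivial. Matrix norms in this appendix are $\|\cdot\|_\infty$, and constants are absolute.

Let $T_j(z)=G_0(zI-A)^{-1}B_j$ and $H_j(z)=H(zI-A)^{-1}B_j$ for $j=0,1$. At an agent with zero cost, the $z$-transforms satisfy
$$u_i=T_0Q_i+T_1(\mathcal LQ)_i,\qquad X_i=H_0Q_i+H_1(\mathcal LQ)_i.\tag{18}$$
Put
$$E(z,\lambda)=I-T_0(z)-\lambda T_1(z),\qquad\mathcal D(z,\lambda)=\det E(z,\lambda).$$
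Let $\Omega$ be the region $|z|>\mu$ with the eigenvalues of $A$ and $A+B_2H$ removed. Fix $\varrho\in(\mu,1)$ such that the circle $|z|=\varrho$ lies in $\Omega$, and let $\langle\cdot\rangle$ denote the mean over this circle.

On any of the instances, let $S(z)=I+\sum_{t\ge1}S_tz^{-t}$ be the transfer matrix from $e$ to the response of $Q$. Apply Lemma 4 to errors $\pm s(k)/K$ with matching signs. For every row $l$, this gives $\sum_{t,j}\mu^{-t}|(S_t)_{lj}|\le K$. So $S$ is holomorphic for $|z|>\mu$, and there
$$S(\infty)=I,\qquad\|S(z)\|_\infty\le2K.\tag{19}$$

**(i) A Bode-type bound.** For $\lambda\in[0.02,1]$, take $W=(1-\lambda)I+\lambda J$ and give zero cost to agents 1 and 2 only. Apply errors $e_1=-e_2$, with all other errors zero. Only these two agents respond, and the transfer matrix from $e_1$ to $Q_1$ is $S_\lambda=E(\cdot,\lambda)^{-1}$. It inherits (19). In particular,
$$\mathcal D(z,\lambda)\ne0\qquad(z\in\Omega,\ \lambda\in\Sigma).\tag{20}$$

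The determinant of an $l\times l$ matrix is bounded in modulus by the $l$-th power of its norm. Cramer's rule thus gives
$$\|E(z,\lambda)\|_\infty\le\frac{M(2K)^M}{|\det S_\lambda(z)|},$$
and the right side is at least $1$. Jensen's formula gives $\langle\ln|\det S_\lambda|\rangle\ge\ln|\det S_\lambda(\infty)|=0$. Since $T_1=2\big(E(\cdot,\frac12)-E(\cdot,1)\big)$, we conclude that
$$\big\langle\ln^+\|T_1\|_\infty\big\rangle\lesssim M\ln K.\tag{21}$$

**(ii) Amplification per hop is small on average.** With $r$ as in (5), define for $z\in\Omega$
$$\Psi(z)=\max\big\{-\ln|r(\lambda)|:\ \mathcal D(z,\lambda)=0\big\},\qquad\max\emptyset=-\infty .$$
From now on, use a tree-like expander and give zero cost exactly to the agents within distance $m$ of $o$. They number at most $3n^{1/5}\le n/2$.

Suppose that $\Psi(z)>0$, and let $\lambda$ attain the maximum. Take $y$ with $E(z,\lambda)y=0$ and $\|y\|_\infty=1$. Take $v$ from Lemma 3(a), and put $Q_i=v_iy$.

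Both $Q$ and $\mathcal LQ$ vanish outside the ball. By (18), the error that produces $Q$ at frequency $z$ is therefore
$$e_i=Q_i-u_i=-\big((\mathcal L-\lambda)v\big)_i\,T_1(z)y .$$
Since $Q=S(z)e$ and $\|Q_o\|_\infty=1$, (19) gives $1\le4K\|T_1(z)\|_\infty|r|^{(m-1)/2}$. Taking logarithms and using (21),
$$\big\langle\max\{\Psi,0\}\big\rangle\lesssim\frac{M\ln K}m.\tag{22}$$

**(iii) Constant signals are not attenuated.** Consider the zero-error trajectory, whose $z$-transforms are rational. By (18), $E(z,\mathcal L)Q$ vanishes at every agent of the ball.

The adjugate of $E(z,\lambda)$ has degree at most $M-1$ in $\lambda$. Multiplying by it shows that $\mathcal D(z,\mathcal L)Q$ vanishes within distance $m-M+1\ge1$ of $o$. Since $\mathcal D$ has degree at most $M\le m$ in $\lambda$, (18) then gives
$$\big(\mathcal D(z,\mathcal L)X\big)_o=\big((H_0+H_1\mathcal L)\,\mathcal D(z,\mathcal L)Q\big)_o=0.\tag{23}$$

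Choose an integer $l$ such that $(z-1)^l\mathcal D(z,\cdot)$ tends to a nonzero polynomial $\mathcal D_*$ as $z\to1$. Because $X_i(k)\to1$, we have $(z-1)X(z)\to\mathbf 1$ as $z\downarrow1$. Multiply (23) by $(z-1)^{l+1}$ and let $z\downarrow1$. Since $\mathcal L\mathbf 1=0$, this gives $\mathcal D_*(0)=0$.

By Hurwitz's theorem, $\mathcal D(z,\cdot)$ has a root tending to $0$. Since $r(0)=1$,
$$\liminf_{z\downarrow1}\Psi(z)\ge0.\tag{24}$$

**(iv) Each hop takes one iteration.** We show that $\Psi(z)+\ln|z|$ extends to a subharmonic function on $\{|z|>\mu\}\cup\{\infty\}$. Consider the polynomial
$$\zeta\mapsto\zeta^M\,\mathcal D\Big(z,\frac{3-2/\zeta-\zeta}6\Big).$$
By (20), it has no root on $|\zeta|=\sqrt2$. By (5), its nonzero roots inside this circle are exactly the numbers $1/r(\lambda)$ with $\mathcal D(z,\lambda)=0$. Denote all its roots inside the circle by $\zeta_j(z)$. By the argument principle, their number is constant and their power sums are holomorphic on $\Omega$.

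Both $T_0$ and $T_1$ are $O(1/|z|)$ at infinity. So there every root $\lambda$ has modulus at least a fixed multiple of $|z|$, and the numbers $z\zeta_j(z)$ stay bounded. They are also bounded near the removed eigenvalues. Hence the monic polynomial with roots $z\zeta_j(z)$ has coefficients that extend holomorphically to $\{|z|>\mu\}\cup\{\infty\}$.

Vesentini's theorem [21, Section 6.4] states that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Applied to the companion matrix of this polynomial, it proves the claim.

**(v) Conclusion.** At a real point $x>1$, the Poisson kernel of the region $|z|>\varrho$ has mean one and is at most $(x+\varrho)/(x-\varrho)$. Subharmonicity therefore gives
$$\Psi(x)+\ln x\le\ln\varrho+\frac{x+\varrho}{x-\varrho}\big\langle\max\{\Psi,0\}\big\rangle .$$
Let $x\downarrow1$ and use (22) and (24). We obtain
$$(1-\varrho)^2\le(1-\varrho)\ln\frac1\varrho\lesssim\frac{M\ln K}m .$$
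Letting $\varrho\downarrow\mu$ and recalling that $m=\Theta(\ln n)$ proves the theorem. ∎
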